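\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\sgn}{\operatorname{sign}}

\title{Joint study of the optimal combinations of binary classifiers for several losses: every positive truth table occurs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper compares the classifiers obtained by minimizing several convexified risks on the same training set and over the same list of binary classifiers. With $k$ differentiable, strictly convex, decreasing losses one obtains $k$ optimal combinations, and these have a truth table of their own. We prove that it can be any prescribed table with positive entries, unless two of the losses are rescalings of each other. For example, given two losses which are not rescalings of each other, however close, there is a training set on which the first reaches an accuracy of $99\%$ and the second an accuracy of $1\%$. The number of base classifiers needed to produce all the tables with entries at least $\delta$ is of order $k+\ln(1/\delta)/\ln\ln(1/\delta)$, with constants independent of the losses. The starting point is that one $\phi$-frontier for three classifiers determines the loss $\phi$ up to rescaling. For three classifiers and no empty column, we also characterize the data on which the decision depends on the loss.
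\end{abstract}

\section{Introduction}
\label{sec:introduction}

The weights in a vote of binary classifiers $h_1,\dots,h_m$ are usually chosen by minimizing a convex substitute for the number of errors. The exponential loss (boost) \cite{FS} and the logistic loss (logit) \cite{FHT} are two standard choices. When the minimization runs over all measurable functions, every classification calibrated loss leads to the Bayes decision \cite{BJM}; see \cite{Hal} for a recent comparison of losses in that setting. When it runs over the linear combinations of a fixed list, the decision may depend on the loss.

Brossier and Lafitte \cite{BL} study this dependence through the \emph{truth table} of the list, which records the proportion of examples for each of the $2^m$ patterns of correct and wrong answers. They call $\phi$-frontiers the sets of tables across which the optimal decision for the loss $\phi$ changes, and they say that data are of \emph{poor quality} when two losses take opposite decisions on some pattern. For three classifiers they compute the frontiers of boost and logit and find that they differ.

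The optimal combinations for $k$ losses $\phi_1,\dots,\phi_k$ are themselves $k$ binary classifiers, so they also have a truth table. It describes all their agreements, contradictions and error rates. This paper concerns the following question: \textbf{for given losses, which truth tables can the optimal classifiers have?}

One constraint is evident: the losses $\phi(x)$ and $a\phi(bx)+c$, with $a,b>0$, give the same classifier. We call them equivalent. Other constraints might be expected. Close losses might have close error rates, or the classifier for $\phi_1+\phi_2$ might usually follow those for $\phi_1$ and $\phi_2$ where these two agree. We show that no such constraint exists. More precisely:
\begin{itemize}
\item if no two of the losses are equivalent, every table with positive entries is \emph{exactly} the truth table of their optimal classifiers for some data (theorem \ref{theo:main});
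\item the number of base classifiers needed for all the tables with entries at least $\delta$ lies between $\max\{k,(2-o(1))L\}$ and $10k+(2+o(1))L$, where $L=\ln(1/\delta)/\ln\ln(1/\delta)$, whatever the losses are (theorem \ref{theo:size}). With real features the smallest possible dimension is $k$ (corollary \ref{cor:real});
\item any two inequivalent losses already contradict each other with three classifiers (theorem \ref{theo:rigid});
\item for three classifiers and no empty column, poor quality is decided by two explicit systems of linear inequalities in two unknowns (theorem \ref{theo:poor}).
\end{itemize}

Several earlier results are related. Long and Servedio \cite{LS} show that each convex potential can be defeated by label noise. Ben-David, Loker, Srebro and Sridharan \cite{BLSS} compare the worst-case guarantees of convex losses and show, in their proposition 1, that the error rate can be arbitrarily close to one. That example defeats all calibrated convex losses together, so it does not separate them. Reid and Williamson \cite[section 7.1]{RW}, in the setting of probability estimation, construct particular proper losses whose ranking depends on the problem, and they conjecture that no convex proper loss is best. Nguyen, Wainwright and Jordan \cite{NWJ} characterize the losses which rank all quantizers in the same order, the decision function being unrestricted. To our knowledge, the joint behavior of the optimal linear classifiers had not been determined, even for boost and logit.

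Our statement is in the spirit of Saari's theorem \cite{Saari} that different positional voting rules can produce prescribed rankings from one profile. The scores there are linear in the profile, whereas optimal weights are implicit nonlinear functions of the table. Solving the optimality equations for the data is the usual way to teach one target to one convex learner \cite{LZ}; here the same data must lead $k$ learners to $k$ unrelated targets. The sharp dependence on $\delta$ relies on a theorem of Alon and V\~u \cite{AV}, which extends a construction of H\aa stad \cite{Has}.

\medskip
The plan is the following. Section \ref{sec:setup} defines the truth table of the optimal classifiers and states the main theorems. Section \ref{sec:three} separates two losses with three classifiers. Section \ref{sec:steer} passes from two losses to $k$ and shows that a small proportion of added examples can impose a different vote on each loss. Section \ref{sec:realization} proves the main theorems. Section \ref{sec:poor} fixes the data and lets the loss vary. Three auxiliary lemmas are proved in the appendices.

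\section{The truth table of the optimal classifiers}
\label{sec:setup}

\subsection{Notations and setup}

\begin{definition}[loss, weight function]
A \emph{loss} is a strictly convex function $\phi:\R\to\R_+$ of class $C^1$ with $\phi'<0$. Its \emph{weight function} is $\psi=\phi'/\phi'(0)$. Two losses $\phi,\tilde\phi$ are \emph{equivalent} if $\tilde\phi(x)=a\phi(bx)+c$ for some $a,b>0$ and $c\in\R$, that is, if $\tilde\psi(x)=\psi(bx)$ for some $b>0$.
\end{definition}

These losses are the nonnegative regularly classification calibrated functions of \cite{BL}. A weight function is continuous, positive, strictly decreasing, equal to $1$ at $0$ and integrable at $+\infty$, where it therefore tends to $0$. Conversely, any such $\psi$ is the weight function of the loss $x\mapsto\int_x^{\infty}\psi$.

An example $(x,y)$ with $y=\pm1$ defines the \emph{column} $z=(yh_1(x),\dots,yh_m(x))$. The vote with weights $\beta\in\R^m$ is correct on this example when the \emph{margin} $z\cdot\beta$ is positive. During the constructions it is convenient to let classifiers abstain, which gives coordinates equal to $0$.

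\begin{definition}[tables]
A \emph{table} of size $m$ is a probability $\alpha$ on $\{-1,0,1\}^m$. It is a \emph{truth table} if its support is contained in $\{-1,1\}^m$, and a \emph{positive} truth table if its support equals $\{-1,1\}^m$. It is \emph{regular} if, for every $\beta\neq0$, some column $z$ of its support satisfies $z\cdot\beta<0$.
\end{definition}

Every truth table with rational entries comes from a finite training set: take examples $(yz,y)$ with the right multiplicities, and the coordinate functions as classifiers. The convexified risk and its Euler equations are
\begin{equation}
\label{eq:euler}
\bC_\phi^\alpha(\beta)=\sum_z\alpha(z)\,\phi(z\cdot\beta),
\qquad
\sum_z\alpha(z)\,\psi(z\cdot\beta)\,z=0 .
\end{equation}
Multiplying all the entries by a positive constant does not change the solutions, so we sometimes omit the normalization. The first item below is the classical overlap condition of binary regression \cite{Sil}. It shows that our use of the word regular agrees with that of \cite{BL}.

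\begin{lemma}[regular tables]
\label{lem:regular}
Let $\phi$ be a loss.
\begin{enumerate}[label=(\roman*)]
\item The function $\bC^\alpha_\phi$ has a unique point of minimum, denoted by $\beta_\phi(\alpha)$, if and only if $\alpha$ is regular. This holds in particular when the support spans $\R^m$ and the Euler equations have a solution.
\item The map $\beta_\phi$ is continuous on the set of regular tables. More generally, if $F(u,\beta)$ is jointly continuous, convex in $\beta$, and has a unique point of minimum for each $u$, then this point depends continuously on $u$.
\item Let $\alpha$ be regular, and let $z\ne0$ be a column of its support with $z\cdot\beta_\phi(\alpha)=0$. If $\alpha'$ is obtained by adding $t>-\alpha(z)$, $t\neq0$, to the entry $\alpha(z)$, then $t\,z\cdot\beta_\phi(\alpha')>0$.
\end{enumerate}
\end{lemma}

The proof is in appendix \ref{app:basic}.

\subsection{The resulting table}

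Fix losses $\phi_1,\dots,\phi_k$ with weight functions $\psi_1,\dots,\psi_k$, and write $\beta_j=\beta_{\phi_j}$.

\begin{definition}[resulting table]
A table $\alpha$ is \emph{decisive} if it is regular and $z\cdot\beta_j(\alpha)\neq0$ for every $j$ and every $z$ in its support. Its \emph{resulting table} is then the truth table of the $k$ optimal classifiers:
\[
T(\alpha)(s)=\alpha\bigl\{z:\ \sgn(z\cdot\beta_j(\alpha))=s_j\ \text{ for } j=1,\dots,k\bigr\},
\qquad s\in\{-1,1\}^k .
\]
\end{definition}

We only use decisive tables, so the results below owe nothing to ties, to infima or to non-unique points of minimum.

\begin{theorem}
\label{theo:main}
The following properties are equivalent:
\begin{enumerate}[label=(\roman*)]
\item no two of the losses $\phi_1,\dots,\phi_k$ are equivalent;
\item for every positive truth table $\tau$ of size $k$, there is a decisive truth table $\alpha$ with $T(\alpha)=\tau$.
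\end{enumerate}
If they hold and $\tau$ has rational entries, $\alpha$ can be taken to come from a finite training set.
\end{theorem}

For $0<\delta\le2^{-k}$, let $M(\delta)$ be the smallest integer such that every truth table $\tau$ of size $k$ whose $2^k$ entries are all at least $\delta$ equals $T(\alpha)$ for a decisive truth table $\alpha$ of size at most $M(\delta)$.

\begin{theorem}[number of classifiers]
\label{theo:size}
If no two of the losses are equivalent, then, as $\delta\to0$,
\[
\max\Bigl\{k,\ (2-o(1))\frac{\ln(1/\delta)}{\ln\ln(1/\delta)}\Bigr\}
\ \le\ M(\delta)\ \le\
10k+(2+o(1))\frac{\ln(1/\delta)}{\ln\ln(1/\delta)} .
\]
The terms $o(1)$ depend only on $\delta$, and not on $k$ or on the losses.
\end{theorem}

\begin{remark}
Take $k=2$, $\tau(1,-1)=0.985$ and the three other entries equal to $0.005$. The accuracies are then $99\%$ and $1\%$, and the number of classifiers is bounded by one absolute constant for all pairs of inequivalent losses. Similarly, there is a training set on $99\%$ of which boost and logit are both correct while the loss ``boost plus logit'' is wrong.
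\end{remark}

Abstentions are removed at the end of the construction by the next lemma, also proved in appendix \ref{app:basic}.

\begin{lemma}[removing abstentions]
\label{lem:binary}
Let $\alpha$ be a decisive table of size $m$ in which at most $m'$ coordinates take the value $0$ on the support. There is a decisive truth table $\alpha'$ of size at most $m+m'$ with $T(\alpha')=T(\alpha)$. If $T(\alpha)$ is rational, $\alpha'$ can be chosen rational.
\end{lemma}

\section{The case of three classifiers}
\label{sec:three}

For two classifiers the optimal decisions do not depend on the loss \cite[section 5.1]{BL}. We show that with three classifiers they determine it.

\subsection{The Euler equations}

The eight columns are $\pm v_1,\dots,\pm v_4$, where
\[
v_1=(1,-1,-1),\quad v_2=(-1,1,-1),\quad v_3=(-1,-1,1),\quad v_4=(1,1,1).
\]
Up to a factor, the only linear relation between these four vectors is $\sum v_i=0$. For a positive truth table, put $p_i=\alpha(v_i)$, $q_i=\alpha(-v_i)$ and
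\[
f_i(x)=p_i\psi(x)-q_i\psi(-x).
\]
Each $f_i$ is strictly decreasing. The Euler equations read $\sum_i f_i(v_i\cdot\beta)v_i=0$. Hence the optimal margins $X_i=v_i\cdot\beta_\phi(\alpha)$ are characterized by
\begin{equation}
\label{eq:three}
f_1(X_1)=f_2(X_2)=f_3(X_3)=f_4(X_4),\qquad X_1+X_2+X_3+X_4=0 .
\end{equation}
This is the system solved in \cite{BL} for boost and logit, with a different labeling. By symmetry it is enough to consider the frontier $\{X_4=0\}$.

\subsection{A frontier determines the loss}

\begin{theorem}
\label{theo:rigid}
Let $\phi,\tilde\phi$ be inequivalent losses, with optimal margins $X_i,\tilde X_i$. There is a positive truth table of size three for which $X_4=0$ and $\tilde X_4\ne0$. Moreover, $X_4\tilde X_4<0$ on a nonempty open set of positive truth tables of size three.
\end{theorem}

\begin{proof}
Assume that $X_4=0$ implies $\tilde X_4=0$ for all positive truth tables. For $x\in\R$ consider the half-line
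\[
P(x)=\{(p,q):\ q>0,\ p\psi(x)-q\psi(-x)=1\}\subset(0,\infty)^2,
\]
and define $\tilde P(x)$ in the same way with $\tilde\psi$. By strict monotonicity, a point $(p,q)$ belongs to $\tilde P(x)$ for at most one $x$.

Let $x_1+x_2+x_3=0$. Choose any $(p_i,q_i)\in P(x_i)$ for $i\le3$, and $(p_4,q_4)=(2,1)$. Then $(x_1,x_2,x_3,0)$ solves \eqref{eq:three}, so $X_4=0$ and hence $\tilde X_4=0$. The common value in the system \eqref{eq:three} for $\tilde\phi$ is therefore $p_4-q_4=1$, which means that
\begin{equation}
\label{eq:transfer}
(p_i,q_i)\in\tilde P(\tilde X_i)\quad(i\le3),\qquad \tilde X_1+\tilde X_2+\tilde X_3=0 .
\end{equation}

Move $(p_1,q_1)$ along $P(x_1)$ and keep the other pairs fixed. By \eqref{eq:transfer}, $\tilde X_2$ and $\tilde X_3$ do not change, so $\tilde X_1$ does not change either. Since $x_1$ is arbitrary, for every $x$ there is a unique $g(x)$ with $P(x)\subset\tilde P(g(x))$. Letting $q\to0$ along this half-line gives
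\[
\tilde\psi(g(x))=\psi(x),
\]
so $g$ is strictly increasing. Now \eqref{eq:transfer} says that $g(x_1)+g(x_2)+g(x_3)=0$ whenever $x_1+x_2+x_3=0$. It follows successively that $g(0)=0$, that $g$ is odd and that $g$ is additive. A strictly increasing additive function has the form $g(x)=bx$ with $b>0$. The losses are thus equivalent, a contradiction.

For the last assertion, start from a table with $X_4=0\neq\tilde X_4$ and add to $p_4$ a small number of sign opposite to $\tilde X_4$. Items (ii) and (iii) of lemma \ref{lem:regular} give $X_4\tilde X_4<0$, and this is an open condition.
\end{proof}

\section{Prescribing one vote for each loss}
\label{sec:steer}

In this section no two of the losses $\phi_1,\dots,\phi_k$ are equivalent. We put
\[
d=4k-3,\qquad Z=\{-1,0,1\}^d\setminus\{0\}.
\]

\subsection{A table on which the losses weight the examples independently}

In the Euler equations, the loss $\phi_j$ gives the weight $\psi_j(z\cdot\beta_j)$ to the column $z$. If these $k$ functions of $z$ are linearly independent, one can act on each loss separately. Theorem \ref{theo:rigid} only distinguishes two losses at a time. We combine such distinctions by iterated finite differences, a device familiar from the approximation theory of neural networks \cite{LLPS}.

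\begin{proposition}
\label{prop:independent}
There is a decisive table $\pi$ with support $Z$ such that, with $\theta_j=\beta_j(\pi)$, the $k$ functions $W_j(z)=\psi_j(z\cdot\theta_j)$ are linearly independent on $Z$.
\end{proposition}

\begin{proof}
\emph{Step 1: separating the pairs.} We claim that one can renumber the losses and find $k-1$ positive truth tables $\pi^1,\dots,\pi^{k-1}$ of size three such that the numbers $x_j^a=v_4\cdot\beta_j(\pi^a)$ satisfy
\begin{equation}
\label{eq:separate}
\text{for all } i<j \text{ there is an index } a \text{ with } x_i^a=0 \text{ and } x_j^a\ne0 .
\end{equation}
We argue by induction, the case $k=1$ being empty. For $k\geq2$, apply theorem \ref{theo:rigid} to any two of the losses. The table obtained splits the $k$ losses into two nonempty groups: the group $J_0$ of those for which the margin of $v_4$ vanishes, and the group $J_1$ of the others. Apply the induction hypothesis to each group and place $J_0$ before $J_1$. This gives \eqref{eq:separate} with $1+(|J_0|-1)+(|J_1|-1)=k-1$ tables.

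\emph{Step 2: finite differences.} Write $\Delta_hf(w)=f(w+h)-f(w)$. Suppose that $f$ is not identically zero and tends to $0$ at $+\infty$. Then $f$ is not periodic, so $\Delta_hf$ has the same two properties for every $h\ne0$. Put $A_j=\{a:x_j^a\neq0\}$. It follows that there is $w_j\in\R$ with
\begin{equation}
\label{eq:difference}
\Bigl(\prod_{a\in A_j}\Delta_{x_j^a}\Bigr)\psi_j(w_j)\ne0 ,
\end{equation}
the empty product being the identity. Let $\sigma^j$ be the truth table of size one whose entries at $+1$ and $-1$ are proportional to $\psi_j(-w_j)$ and $\psi_j(w_j)$. By \eqref{eq:euler}, $\beta_j(\sigma^j)=w_j$.

\emph{Step 3: a triangular matrix.} Divide the $d$ coordinates into $k-1$ blocks of size three and $k$ blocks of size one. Place each of the tables $\pi^a$ and $\sigma^j$ on its own block, with zeros elsewhere, and let $\pi^0$ be the average of these $2k-1$ tables. Its risk is a sum of functions of separate blocks. Hence $\pi^0$ is regular, and $\beta_i(\pi^0)$ is the concatenation of the points of minimum of the blocks.

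Let $e_j$ be the unit vector of the block of $\sigma^j$. Let $u_a$ be equal to $v_4$ on the block of $\pi^a$ and to zero elsewhere. For $S\subset A_j$, the column $z_{j,S}=e_j+\sum_{a\in S}u_a$ belongs to $Z$. For any regular table $\pi$ of size $d$, define the $k\times k$ matrix
\[
D_{ij}(\pi)=\sum_{S\subset A_j}(-1)^{|A_j\setminus S|}\,\psi_i\bigl(z_{j,S}\cdot\beta_i(\pi)\bigr).
\]
We have
\[
D_{ij}(\pi^0)=\Bigl(\prod_{a\in A_j}\Delta_{x_i^a}\Bigr)\psi_i\bigl(\beta_i(\sigma^j)\bigr).
\]
For $i<j$, one of the factors is $\Delta_0=0$ by \eqref{eq:separate}. For $i=j$ the value is nonzero by \eqref{eq:difference}. Thus $D(\pi^0)$ is invertible, and by continuity so is $D(\pi)$ for every regular $\pi$ close to $\pi^0$.

\emph{Step 4: removing the ties.} The tables with support $Z$ are regular and form an open simplex whose closure contains $\pi^0$. By lemma \ref{lem:regular}, each of the finitely many sets $\{\pi: z\cdot\beta_j(\pi)=0\}$, $z\in Z$, is closed with empty interior in this simplex. We can therefore choose a decisive $\pi$ with support $Z$ and $D(\pi)$ invertible. A linear relation between the functions $W_i$ would give the same relation between the rows of $D(\pi)$, so there is none.
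\end{proof}

\subsection{Adding a small proportion of examples}

\begin{definition}[balanced table]
A table $\rho$ is \emph{balanced} if $\sum_\omega\rho(\omega)\,\omega=0$, that is, if each classifier is correct as often as it is wrong.
\end{definition}

We start from any balanced table $\rho$ of size $n$ and add $d$ classifiers which abstain on all its examples. This gives a table $\bar\rho$ of size $d+n$, the image of $\rho$ by $\omega\mapsto(0,\omega)$. We then add a proportion $\kappa$ of new examples. The table $\pi$ and the vectors $\theta_j$ are those of proposition \ref{prop:independent}.

\begin{theorem}
\label{theo:steer}
Let $\rho$ be a balanced table of size $n$, let $0<\kappa<1$, and let $b_1,\dots,b_k\in\R^n$ be arbitrary. For every sufficiently small $t>0$ there is a probability $\nu$ with support $Z\times\{-1,1\}^n$ and first marginal $\pi$ such that $\alpha=(1-\kappa)\bar\rho+\kappa\nu$ is regular and, for every $j$:
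\begin{enumerate}[label=(\roman*)]
\item the last $n$ coordinates of $\beta_j(\alpha)$ form the vector $tb_j$;
\item on each column $(z,\omega)$ of the support of $\nu$, the margin of $\beta_j(\alpha)$ is nonzero and has the sign of $z\cdot\theta_j$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since the $W_j$ are linearly independent and $\pi>0$ on $Z$, there are functions $g_1,\dots,g_k$ on $Z$ such that
\begin{equation}
\label{eq:dual}
\sum_{z\in Z}\pi(z)W_j(z)g_i(z)=
\begin{cases}1&\text{if } i=j,\\0&\text{otherwise.}\end{cases}
\end{equation}
For $\lambda=(\lambda_1,\dots,\lambda_k)\in(\R^n)^k$, $z\in Z$ and $\omega\in\{-1,1\}^n$, put
\[
\nu_\lambda(z,\omega)=2^{-n}\pi(z)\Bigl(1+\sum_{i=1}^k g_i(z)\,\lambda_i\cdot\omega\Bigr).
\]
These numbers are positive when $\lambda$ lies in a small closed ball $B$ centered at $0$, and
\begin{equation}
\label{eq:marginals}
\sum_\omega\nu_\lambda(z,\omega)=\pi(z),
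\qquad
\sum_\omega\nu_\lambda(z,\omega)\,\omega=\pi(z)\sum_{i=1}^k g_i(z)\lambda_i .
\end{equation}
For $\lambda\in B$, the table $\alpha_\lambda=(1-\kappa)\bar\rho+\kappa\nu_\lambda$ is regular because its support contains $\{-1,1\}^{d+n}$.

Let $(\lambda,t)\in B\times[0,1]$. The function $\theta\mapsto\bC^{\alpha_\lambda}_{\phi_j}(\theta,tb_j)$ is strictly convex on $\R^d$ and infinite at infinity. Its point of minimum $\theta_j(\lambda,t)$ is continuous in $(\lambda,t)$ by lemma \ref{lem:regular}(ii). The vector $(\theta_j(\lambda,t),tb_j)$ satisfies the first $d$ Euler equations for $\phi_j$. The last $n$ equations are $G_j(\lambda,t)=0$, where
\[
G_j(\lambda,t)=\sum_{(z,\omega)}\alpha_\lambda(z,\omega)\,
\psi_j\bigl(z\cdot\theta_j(\lambda,t)+t\,\omega\cdot b_j\bigr)\,\omega .
\]

At $t=0$ these quantities are explicit. The first identity of \eqref{eq:marginals} gives
\[
\bC^{\alpha_\lambda}_{\phi_j}(\theta,0)=(1-\kappa)\phi_j(0)+\kappa\,\bC^\pi_{\phi_j}(\theta),
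\]
so $\theta_j(\lambda,0)=\theta_j$ for every $\lambda\in B$. Since $\rho$ is balanced, the second identity and \eqref{eq:dual} give
\[
G_j(\lambda,0)=(1-\kappa)\sum_\omega\rho(\omega)\,\omega
+\kappa\sum_{z\in Z}\pi(z)W_j(z)\sum_{i=1}^k g_i(z)\lambda_i=\kappa\lambda_j .
\]

The map $G=(G_1,\dots,G_k)$ is continuous on the compact set $B\times[0,1]$. Hence $\lambda\mapsto\lambda-G(\lambda,t)/\kappa$ tends to $0$ uniformly on $B$ as $t\to0$, and it sends $B$ into $B$ when $t$ is small. By Brouwer's theorem it has a fixed point $\lambda$, at which $G(\lambda,t)=0$. Take $\nu=\nu_\lambda$. All the Euler equations hold, so $\beta_j(\alpha)=(\theta_j(\lambda,t),tb_j)$ for every $j$, which is (i).

Finally, this vector tends to $(\theta_j,0)$ as $t\to0$, uniformly in $\lambda\in B$. Since $z\cdot\theta_j\neq0$ on $Z$, item (ii) holds for small $t$.
\end{proof}

\section{Realization of a given truth table}
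\label{sec:realization}

After theorem \ref{theo:steer}, the remaining problem does not involve the losses. We need $k$ votes with a prescribed truth table on balanced data, and we want few classifiers.

\subsection{Votes on balanced tables}

\begin{definition}
$K(\ell)$ is the largest value of $\sum_i|c_i|$ over all the expansions $u=\sum_{i=1}^\ell c_iu_i$ in which $u,u_1,\dots,u_\ell\in\{-1,1\}^\ell$ and $(u_1,\dots,u_\ell)$ is a basis of $\R^\ell$.
\end{definition}

\begin{lemma}
\label{lem:K}
$K(\ell)\ge1$, and $\ln K(\ell)\sim\frac12\ell\ln\ell$ as $\ell\to\infty$.
\end{lemma}

This is deduced from the theorem of Alon and V\~u in appendix \ref{app:K}. The same quantity $K$ governs both bounds of theorem \ref{theo:size}.

\begin{lemma}
\label{lem:balanced}
Let $\tau$ be a truth table of size $k$ whose $2^k$ entries are all at least $1/(1+K(\ell))$. There are a balanced table $\rho$ of size $k+\ell$, whose last $\ell$ coordinates never vanish, and vectors $b_1,\dots,b_k\in\R^{k+\ell}$ such that, for $\omega$ of law $\rho$, no margin $\omega\cdot b_j$ vanishes and $(\sgn(\omega\cdot b_j))_{j\le k}$ has law $\tau$.
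\end{lemma}

\begin{proof}
Write $K=K(\ell)$. Changing signs in an extremal expansion, we obtain a basis $u_1,\dots,u_\ell$ and a vector $u_0$, all in $\{-1,1\}^\ell$, with
\[
u_0+\sum_{i=1}^\ell c_iu_i=0,\qquad c_i\ge0,\qquad\sum_{i=1}^\ell c_i=K .
\]
Let the random vector $V$ equal $u_0$ with probability $1/(1+K)$ and $u_i$ with probability $c_i/(1+K)$. Its mean is zero. Define $b\in\R^\ell$ by $u_i\cdot b=1$ for $1\le i\le\ell$. Then $u_0\cdot b=-K$.

Let $S$ have law $\tau$, and choose signs $s_j^*$ such that $\Pr(S_j=s_j^*)\ge1/2$ for each $j$. Since $\tau(-s^*)\ge1/(1+K)$, we can couple $S$ and $V$ in such a way that $V=u_0$ implies $S=-s^*$.

Define $\xi_j\in\{-1,0,1\}$ as follows. If $S_j=-s_j^*$, put $\xi_j=S_j$. If $S_j=s_j^*$, use an independent coin to put $\xi_j=S_j$ with probability $\Pr(S_j=-s_j^*)/\Pr(S_j=s_j^*)$, and $\xi_j=0$ otherwise. Each $\xi_j$ has mean zero, so the law $\rho$ of $\omega=(\xi_1,\dots,\xi_k,V)$ is balanced. Define $b_j$ by
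\[
\omega\cdot b_j=(K+1)\,\xi_j+s_j^*\,V\cdot b .
\]
If $\xi_j\ne0$, this margin has the sign of $\xi_j=S_j$, because $|V\cdot b|\le K$. If $\xi_j=0$, then $S_j=s_j^*$, hence $V\ne u_0$, and the margin equals $s_j^*=S_j$.
\end{proof}

\subsection{A lower bound on the accuracy}

\begin{lemma}
\label{lem:accuracy}
On a decisive truth table $\alpha$ of size $m$, each optimal classifier is correct on a proportion at least $1/(1+K(m))$ of the examples.
\end{lemma}

\begin{proof}
Fix $j$, put $\beta=\beta_j(\alpha)$, and let $\epsilon(z)=\sgn(z\cdot\beta)$ on the support. The polyhedron
\[
\{b\in\R^m:\ \epsilon(z)\,z\cdot b\ge1\ \text{ for all } z \text{ in the support}\}
\]
contains a multiple of $\beta$. It contains no line, because the support spans $\R^m$, so it has a vertex $b$. The constraints active at $b$ provide a basis $u_1,\dots,u_m\in\{-1,1\}^m$ with $u_i\cdot b=1$. Expanding a column in this basis gives $|z\cdot b|\le K(m)$ for all $z\in\{-1,1\}^m$.

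On a correctly classified column, $0<\psi_j(z\cdot\beta)<1$ and $1\le z\cdot b\le K(m)$. On a misclassified column, $\psi_j(z\cdot\beta)>1$ and $z\cdot b\le-1$. If $r$ is the proportion of correct answers, the scalar product of the Euler equations with $b$ therefore gives $0\le K(m)\,r-(1-r)$.
\end{proof}

\subsection{Proof of theorems \ref{theo:main} and \ref{theo:size}}

If $\phi_i$ and $\phi_j$ are equivalent, $\beta_i(\alpha)$ is a positive multiple of $\beta_j(\alpha)$. Then $T(\alpha)(s)=0$ whenever $s_i\neq s_j$, and no positive table occurs.

\paragraph{Construction.}
Assume now that no two losses are equivalent, and let the entries of $\tau$ be at least $\delta>0$. Let $\ell$ be the smallest integer with $K(\ell)\ge1/\delta$. With $\pi$ given by proposition \ref{prop:independent}, put
\[
\kappa=\delta-\frac1{1+K(\ell)}\in(0,1),
\qquad
\tau'=\frac{\tau-\kappa\,T(\pi)}{1-\kappa}.
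\]
The entries of $\tau'$ sum to one and are at least $\delta-\kappa=1/(1+K(\ell))$. Apply lemma \ref{lem:balanced} to $\tau'$, and then theorem \ref{theo:steer} to the table $\rho$ and the vectors $b_j$ obtained. This gives a regular table $\alpha=(1-\kappa)\bar\rho+\kappa\nu$.

On a column $(0,\omega)$ of $\bar\rho$ the $j$th margin is $t\,\omega\cdot b_j\neq0$. On a column $(z,\omega)$ of $\nu$ it is nonzero and has the sign of $z\cdot\theta_j$, and $z$ has law $\pi$ under $\nu$. Thus $\alpha$ is decisive and
\[
T(\alpha)=(1-\kappa)\tau'+\kappa\,T(\pi)=\tau .
\]
The size of $\alpha$ is $5k-3+\ell$, and only its first $5k-3$ coordinates can vanish. Lemma \ref{lem:binary} turns it into a decisive truth table of size at most $10k-6+\ell$, which can be chosen rational if $\tau$ is. This proves theorem \ref{theo:main}. By lemma \ref{lem:K}, $\ell\sim2\ln(1/\delta)/\ln\ln(1/\delta)$, which gives the upper bound of theorem \ref{theo:size}.

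\paragraph{Lower bound.}
Let $\tau(s)=\delta$ when $s_1=1$, and $\tau(s)=2^{1-k}-\delta\ge\delta$ when $s_1=-1$. Suppose that $\tau=T(\alpha)$ for a decisive truth table $\alpha$ of size $m$. The $2^k$ patterns require $2^k$ distinct columns, so $m\ge k$. The first optimal classifier has accuracy $2^{k-1}\delta$, and lemma \ref{lem:accuracy} gives
\[
1/\delta\le2^{k-1}(1+K(m))\le2^mK(m).
\]
By lemma \ref{lem:K}, this forces $m\ge(2-o(1))\ln(1/\delta)/\ln\ln(1/\delta)$. \qed

\subsection{Real features}

With real features the weights themselves can be prescribed, and the dimension no longer depends on $\delta$.

\begin{corollary}
\label{cor:real}
Assume that no two of $\phi_1,\dots,\phi_k$ are equivalent. Let $(b_1,\dots,b_k)$ be a basis of $\R^k$ and $\tau$ a positive truth table of size $k$. There is a finitely supported law of $(x,y)$ on $\R^k\times\{-1,1\}$ such that each $b_j$ is the unique point of minimum of $b\mapsto\mathbb E\,\phi_j(y\,x\cdot b)$, and the classifiers $x\mapsto\sgn(x\cdot b_j)$ have no ties and have truth table $\tau$. In dimension less than $k$, no $k$ classifiers of this form without ties have a positive truth table.
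\end{corollary}

\begin{proof}
Vectors $\beta_1,\dots,\beta_k$ whose margins realize all the $2^k$ strict sign patterns are linearly independent. Indeed, a nontrivial relation $\sum c_j\beta_j=0$ excludes any pattern which agrees with the signs of the nonzero $c_j$. This proves the last assertion.

Take $\alpha$ of size $m$ with $T(\alpha)=\tau$. By the same observation, the linear map $A:\R^k\to\R^m$ with $Ab_j=\beta_j(\alpha)$ is injective. Let $z$ have law $\alpha$, let $y$ be an independent uniform sign, and put $x=yA^\top z$. Then $y\,x\cdot b=z\cdot Ab$, so the risk at $b$ is $\bC^\alpha_{\phi_j}(Ab)$, and the conclusions follow.
\end{proof}

\section{Data of poor quality}
\label{sec:poor}

We now fix a positive truth table $\alpha$ and let the loss vary. Following \cite[section 6]{BL}, $\alpha$ is of \emph{poor quality} if two losses give margins of strictly opposite signs to some column. A sufficient condition for three classifiers is obtained there by comparing boost and logit. We first show that, for any number of classifiers, a table with a unique best classifier is of poor quality as soon as some loss overrules that classifier.

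\begin{proposition}
\label{prop:best}
Let $\alpha$ be a positive truth table of size $m$. Assume that one of the $2m$ classifiers $\pm h_i$ is strictly more accurate than all the others. Then there is a loss whose optimal combination has no ties and takes the decision of this classifier on every column.
\end{proposition}

\begin{proof}
Let $\mu=\sum_z\alpha(z)z$. The best classifier corresponds to a signed coordinate vector $e$, which is the unique point of maximum of $\beta\mapsto\mu\cdot\beta$ on the ball $\|\beta\|_1\le1$. Consider the losses
\[
\phi^N(x)=Ne^{-x/N}+e^{-N(x+1)},
\]
with points of minimum $\beta^N$. Let $\alpha_{\min}>0$ be the smallest entry of $\alpha$ on $\{-1,1\}^m$. Since $Ne^{-x/N}\ge N-x$ and some column has margin $-\|\beta\|_1$,
\[
\bC^\alpha_{\phi^N}(\beta)-N\ge-\mu\cdot\beta+\alpha_{\min}\exp\bigl(N(\|\beta\|_1-1)\bigr).
\]
For each $0<t<1$ we also have $\bC^\alpha_{\phi^N}(te)-N\to-t\,\mu\cdot e$ as $N\to\infty$. Therefore
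\[
\limsup_{N\to\infty}\Bigl[-\mu\cdot\beta^N+\alpha_{\min}\exp\bigl(N(\|\beta^N\|_1-1)\bigr)\Bigr]\le-\mu\cdot e .
\]
As $\mu\cdot\beta\le\|\beta\|_1$, this implies $\limsup\|\beta^N\|_1\le1$ and $\liminf\mu\cdot\beta^N\ge\mu\cdot e$. Hence $\beta^N\to e$, and $\phi^N$ is suitable for large $N$.
\end{proof}

For three classifiers this leads to a necessary and sufficient condition. We use the notations of section \ref{sec:three} and put $\gamma_i=p_i-q_i$. The system \eqref{eq:three} is symmetric, so we may number the four pairs in such a way that $\gamma_1\ge\gamma_2\ge\gamma_3\ge\gamma_4$. Consider the two systems, in unknowns $0<a<1<b$,
\begin{align}
p_1a-q_1b&>\gamma_2, & p_3b-q_3a&>\gamma_2, & p_4b-q_4a&>\gamma_2; \tag{A}\\
p_4b-q_4a&<\gamma_3, & p_1a-q_1b&<\gamma_3, & p_2a-q_2b&<\gamma_3. \tag{B}
\end{align}

\begin{theorem}
\label{theo:poor}
Let $\alpha$ be a positive truth table of size three.
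\begin{enumerate}[label=(\roman*)]
\item If $\gamma_2>\gamma_3$, it is of poor quality if and only if at least one of the systems {\rm(A)}, {\rm(B)} has a solution.
\item If $\gamma_2=\gamma_3$, it is of poor quality if and only if each of them has a solution.
\end{enumerate}
\end{theorem}

\begin{proof}
For a given loss, let $c$ be the common value in \eqref{eq:three}. Since $f_i(0)=\gamma_i$, the margin $X_i$ has the sign of $\gamma_i-c$. As the margins sum to zero, $X_1\ge0\ge X_4$ for every loss. So $\alpha$ is of poor quality exactly when $X_2$ or $X_3$ takes both strict signs as the loss varies.

We claim that some loss gives $X_2<0$ if and only if (A) has a solution. If $X_2<0$, then $c>\gamma_2$, the margins $X_2,X_3,X_4$ are negative, and $X_1=|X_2|+|X_3|+|X_4|$. Put $a=\psi(X_1)$ and $b=\psi(-X_1)$. Then $p_1a-q_1b=c$, and $p_ib-q_ia=f_i(-X_1)>f_i(X_i)=c$ for $i=3,4$. Thus (A) holds.

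Conversely, let $(a,b)$ solve (A). Choose a weight function with $(\psi(1),\psi(-1))=(a,b)$, and with $(\psi(2),\psi(-2))$ so close to $(a,b)$ that $f_1(2)>\gamma_2$. We also have $f_i(-1)>\gamma_2$ for $i=3,4$. If $X_2\ge0$ for this loss, then $c\le\gamma_2$, so $X_1>2$ and $X_3,X_4>-1$. This contradicts $\sum X_i=0$, and the claim is proved.

Exchanging $p_i$ with $q_i$ changes the signs of all the $X_i$ and $\gamma_i$. After reversing the numbering, the claim shows that some loss gives $X_3>0$ if and only if (B) has a solution.

If $\gamma_2=\gamma_3$, the margins $X_2$ and $X_3$ always have the same sign, and (ii) follows. Suppose that $\gamma_2>\gamma_3$. As $e$ runs over the six signed coordinate vectors, $(v_i\cdot e)_{i\le4}$ runs over the six patterns with two signs $+$ and two signs $-$. The quantity $\mu\cdot e=\sum_i\gamma_i\,v_i\cdot e$ has its unique maximum at the pattern $(+,+,-,-)$. Proposition \ref{prop:best} then provides a loss with $X_2>0>X_3$, and (i) follows.
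\end{proof}

\section{Conclusions and perspectives}

On general data, equivalence of the losses is the only obstruction to prescribing a positive truth table for their optimal classifiers. Three base classifiers are enough to produce a contradiction between two inequivalent losses. A list whose size is optimal up to an absolute factor, and bounded independently of the losses, produces all the joint patterns of errors with entries at least $\delta$.

The results have two limitations. They concern strictly convex, strictly decreasing losses without regularization, so the hinge and square losses are not covered. They also bound the number of classifiers but not the number of examples, and the construction gives small margins to most of the examples.

Natural continuations are to bound the number of examples for a given pair such as boost and logit, to find the best coefficient of $k$ in theorem \ref{theo:size}, and to extend theorem \ref{theo:poor} to longer lists.

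\appendix

\section{Proof of lemmas \ref{lem:regular} and \ref{lem:binary}}
\label{app:basic}

\begin{proof}[Proof of lemma \ref{lem:regular}]
(i) If $\alpha$ is not regular, some $\beta\ne0$ has nonnegative margins on the whole support. The risk is nonincreasing in the direction $\beta$, so it cannot have a unique point of minimum.

Whenever the support spans $\R^m$, the risk is strictly convex, and a solution of the Euler equations is its unique point of minimum. If $\alpha$ is regular, its support spans $\R^m$, and compactness of the sphere gives $c>0$ such that the smallest margin of any $\beta$ on the support is at most $-c\|\beta\|$. Since $\phi\ge0$ and $\phi(x)\ge\phi(0)+\phi'(0)x$, the risk is infinite at infinity and the minimum is attained.

(ii) Let $\beta_0$ be the point of minimum for $u_0$, and let $r>0$. The minimum of $F(u_0,\cdot)$ on the sphere of center $\beta_0$ and radius $r$ is strictly larger than $F(u_0,\beta_0)$. By compactness the same inequality holds with $u$ in place of $u_0$ when $u$ is close to $u_0$. By convexity, the point of minimum of $F(u,\cdot)$ then lies inside this sphere.

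(iii) Put $\beta=\beta_\phi(\alpha)$ and $\beta'=\beta_\phi(\alpha')$. The gradient of the unnormalized risk $\bC^{\alpha'}_\phi$ at $\beta$ is $t\phi'(0)z\ne0$. Convexity gives
\[
0>\bC^{\alpha'}_\phi(\beta')-\bC^{\alpha'}_\phi(\beta)\ge t\phi'(0)\,z\cdot(\beta'-\beta)=t\phi'(0)\,z\cdot\beta',
\]
and $\phi'(0)<0$.
\end{proof}

\begin{proof}[Proof of lemma \ref{lem:binary}]
Suppose that the first coordinate takes the value $0$ on the support. Replace it by two coordinates. A column with $z_1=\pm1$ receives $(z_1,z_1)$. A column with $z_1=0$ is split into two columns of equal mass, which receive $(1,-1)$ and $(-1,1)$.

In each $\beta_j(\alpha)$, replace the first weight $w$ by $(w/2,w/2)$. All the margins are unchanged. Given $z$, each of the two new coordinates has mean $z_1$, so the Euler equations still hold. The span of the new support contains $(1,-1,0,\dots,0)$ and all the vectors $(z_1,z_1,z_2,\dots,z_m)$ with $z$ in the old support, so it is $\R^{m+1}$. By lemma \ref{lem:regular}(i), the new table is decisive and has the same resulting table. Repeating the operation at most $m'$ times gives a truth table $\alpha'$.

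Among the tables close to $\alpha'$ with the same support, the signs of the margins on the support are constant by continuity. The condition that the resulting table equal $T(\alpha)$ is therefore locally a linear system, with coefficients $0$ and $1$ and right-hand side $T(\alpha)$. If $T(\alpha)$ is rational, the rational solutions of this system are dense in its real solutions.
\end{proof}

\section{Proof of lemma \ref{lem:K}}
\label{app:K}

Taking $u=u_1$ gives $K(\ell)\ge1$. By Cramer's rule, each $c_i$ is a quotient of two determinants of matrices with entries $\pm1$. The denominator is a nonzero integer, and the numerator is at most $\ell^{\ell/2}$ in absolute value by Hadamard's inequality. Hence $K(\ell)\le\ell^{1+\ell/2}$.

For the lower bound we use the following theorem of Alon and V\~u \cite{AV}: \emph{the largest absolute value $\chi(n)$ of an entry of the inverse of an invertible $n\times n$ matrix with entries in $\{0,1\}$ satisfies $\chi(n)=n^{(1/2+o(1))n}$.}

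Let $a_1,\dots,a_n$ be the rows of an extremal matrix. A row $(c_1,\dots,c_n)$ of its inverse which contains an extremal entry gives $\sum c_ia_i=e$, where $e$ is a coordinate vector. Consider the injective affine map $\iota(a)=(1,\mathbf 1-2a)$, where $\mathbf 1=(1,\dots,1)$. It sends $\{0,1\}^n$ into $\{-1,1\}^{n+1}$. The points $0,a_1,\dots,a_n$ are affinely independent and their images have first coordinate $1$, so these images form a basis of $\R^{n+1}$. Moreover
\[
\iota(e)=\sum_{i=1}^n c_i\,\iota(a_i)+\Bigl(1-\sum_{i=1}^n c_i\Bigr)\iota(0).
\]
Thus $K(n+1)\ge\chi(n)$, which completes the proof. \qed

\end{document}
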